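# Over Arbitrary Ranges, Comparing Underdeterministic Diagrams with Hidden Variables Is as Hard as Second-Order Logic

Claude

*Autonomous unpublished manuscript*

Some false causal hypotheses can't be caught out. If the truth is $H$, and a rival $G$ can reproduce whatever $H$ can produce, then no passive observation will refute $G$. Say that $G$ then *mimics* $H$. Since both hypotheses are finite diagrams, you might expect to tell whether one mimics the other by studying their arrows.

I'll show that this expectation fails in Wysocki's (2023) underdeterministic framework, where equations say which values are possible but not how probable they are. Any existential second-order sentence can be mechanically translated into two diagrams, one with no hidden variables and one with ten, so that the latter mimics the former iff the sentence is true in every structure. Consequently, when variables may have ranges of any size, mimicry and validity in full second-order logic reduce to each other. For one pair of diagrams, mimicry holds iff the continuum hypothesis does, even if you consider only real-valued variables. For another pair, it fails iff there is an inaccessible cardinal. Throughout, I work in ZFC and let equations be arbitrary set-valued functions, which needn't be measurable or definable.

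First (§1), I explain why mimicry matters and what is known about it. Then I define it (§2), state the translation theorem (§3), and draw the consequences (§4). After the conclusion (§5) comes the proof of the theorem (§6).

## 1 Motivation

Wysocki argues that underdeterministic causation belongs beside deterministic and probabilistic causation. Much of his evidence is structural: underdeterministic independence obeys the graphoid axioms, and his models obey the causal Markov condition, so d-separation implies independence. In the probabilistic framework, these facts are where the theory of causal inference starts. That theory rests on mimicry. Pearl and Verma (1991) order causal structures by which can mimic which, and they count a causal claim as inferred when it holds in all minimal structures that fit the data. When nothing is hidden, the order has a complete graphical description (Chickering, 2002). If you want to infer causes without probabilities, you need to know what the underdeterministic order is like.

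Something is known for finite ranges. Fraser (2020) gives an algorithm that decides whether a given finite set of possible observations fits a given diagram with hidden variables. Ansanelli, Wolfe, and Spekkens (2025), using such tests among others, work out the probabilistic order for three observed variables in a fixed temporal sequence, and part of it for four. There are also negative results nearby. Implication between independence statements is undecidable, both for the kind of independence Wysocki uses (Herrmann, 1995) and for the probabilistic kind (Kühne & Yashfe, 2022; Li, 2023). Still, statements of the former kind are first-order, so their consequences over arbitrary ranges can at least be listed by a machine.

But the framework isn't meant only for finite ranges. The variables in Wysocki's main example range over $[0,1]$, and infinite lotteries are among his reasons for doing without probabilities. Over such ranges, set theory can intrude. Say that two people are each shown a real number, $X$ and $Y$, and each answers with a countable set of reals, $A$ and $B$. The possible observations are exactly those where $X\in B$ or $Y\in A$. Could a hidden common cause of the answers explain this, with each answer otherwise influenced only by that person's own number? That would take functions $f,g$ from reals to countable sets with $x\in g(y)$ or $y\in f(x)$ for all $x,y$. Such functions exist iff the continuum hypothesis holds (Sierpiński, 1934).

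In that case, the set theory comes in with the description of the data. Something similar happens in the learning problem that Ben-David et al. (2019) tie to the size of the continuum. Nor is the link to second-order logic surprising by itself. Hidden-variable claims can be expressed in logics of dependence and independence (Abramsky, Puljujärvi, & Väänänen, 2021; Albert & Grädel, 2022), and validity in dependence logic is as hard as second-order validity (Väänänen, 2007).

A mimicry claim, however, describes no data. A diagram has no predicates, no identity sign, and no connectives. It can't even say that two variables have the same range. My aim is to show that arrows alone can do the work of all these.

## 2 Mimicry

An *underdeterministic model* has finitely many variables, each with a non-empty range and an equation. For any values of the variable's parents, the equation returns a non-empty set of values that the variable may take. No variable is its own ancestor. A *solution* assigns to each variable a value that its equation allows.

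A *diagram* is a finite directed acyclic graph whose nodes are marked as observed or hidden. As is customary (Evans, 2016), I take hidden nodes to be exogenous. A model *fits* a diagram iff its variables are the diagram's nodes and each equation uses at most the node's parents in the diagram. The model's *possibility set* consists of its solutions restricted to the observed variables. I'll call the members of this set *rows*.

Where $G$ and $H$ have the same observed variables,

$$G \text{ mimics } H \quad\text{iff}\quad \text{for every model that fits } H, \text{ some model that fits } G \text{ has the same possibility set.} \tag{1}$$

Where $\kappa$ is an infinite cardinal, $G$ mimics $H$ *below* $\kappa$ iff (1) holds for those models of $H$ whose ranges all have size less than $\kappa$. Mimicry below $\aleph_0$ is mimicry for finite ranges. Since values can be renamed, mimicry below $(2^{\aleph_0})^+$ is mimicry for real-valued variables.

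I put no bound on the ranges in the mimicking model, but large ranges don't help it. Pick one solution for each row and discard all values that the picked solutions don't use. The possibility set stays the same, and now no range is larger than that set.

An illustration: a spy learns a secret $X$, and her handler later reports it, $Y=X$. She also wears a scarf of some color $C$, and any color may go with any secret. Say there are $m$ possible secrets and $n$ possible colors. In truth, she phones the handler, and the scarf is idle. A suspicious observer thinks instead that the secret travels through the scarf, $X\to C\to Y$, by means of a hidden codebook $K$ that parents $C$ and $Y$.

His diagram reproduces the possibility set iff $m\le n$. Under any one codebook, different secrets need different colors, so the inequality is necessary. And if it holds, let $K$ range over all injections from secrets to colors, with $C\leftarrow K(X)$ and $Y\leftarrow K^{-1}(C)$. Every color then occurs with every secret. So a diagram can ask whether an injection exists. (The observer's is the instrumental diagram. That a many-valued middle variable makes it hard to refute is familiar from Pearl, 1995, and Gunsilius, 2021.)

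## 3 The translation theorem

A sentence is *existential second-order* iff it consists of existential quantifiers over relations or functions followed by a first-order formula. Its non-logical vocabulary is a finite list of predicates. Structures are non-empty, and second-order quantifiers range over all relations or functions on them.

**The translation theorem.** *There is an algorithm that takes an existential second-order sentence $\varphi$ and returns diagrams $H_\varphi$ and $G_\varphi$ with the same observed variables. $H_\varphi$ has no hidden variables, $G_\varphi$ has ten, and for every infinite cardinal $\kappa$,*

$$G_\varphi \text{ mimics } H_\varphi \text{ below } \kappa \quad\text{iff}\quad \varphi \text{ is true in every structure of size less than } \kappa. \tag{2}$$

*In particular, $G_\varphi$ mimics $H_\varphi$ iff $\varphi$ is true in every structure.*

The construction uses three ideas.

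*Truth is difference-making.* $H_\varphi$ contains exogenous variables that play the role of logical variables, an exogenous toggle, and a lamp for each atomic formula. A formula counts as true of some values iff, at these values, flipping the toggle changes the formula's lamp. Any structure can be turned into a model of this sort. An arbitrary model, though, may have a defect: the toggle may have too many values, or the lamps may violate the laws of identity.

*Hidden variables supply witnesses.* As in the spy case, the rival's hidden variables can make some observed variables decodable from others without this showing in the possibility set. I write down finitely many decoding tasks. If a model has a defect, the rival can exploit it to perform one of the tasks. If it has none, it describes a structure, and the rival can perform a task using the functions whose existence $\varphi$ asserts. If the model comes from a structure where $\varphi$ is false, no task can be performed.

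*Arrows enforce a disjunction.* Further variables ensure that the rival must perform at least one task, while leaving it free to choose which. It's the disjunction that matters here. A diagram that had to perform some fixed task would be refuted too easily, as the observer's diagram is by a spy with two secrets and one scarf.

## 4 Consequences

*Finite ranges don't settle mimicry.* Let $\varphi$ say that $<$ is not a strict linear order without a last element. The sentence is true in all finite structures and false in the natural numbers. So $G_\varphi$ reproduces everything $H_\varphi$ can do with finite ranges, but a model with countable ranges refutes it.

Finite ranges are hard too. Truth in all finite structures is undecidable already for first-order sentences (Trakhtenbrot, 1950), so by (2), mimicry below $\aleph_0$ is undecidable.

*Mimicry can depend on the continuum hypothesis.* There is a pair of diagrams for which mimicry holds iff $2^{\aleph_0}=\aleph_1$, and a pair for which it holds iff $2^{\aleph_0}>\aleph_1$. Both claims hold for real-valued variables and for arbitrary ranges alike.

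For the proof, use unary predicates $\mathrm{Nat}$ and $\mathrm{Mid}$, binary predicates $<$, $\prec$, and $\varepsilon$, and one ternary predicate. Let $\theta_0$ say that:

1. $\mathrm{Nat}$ is non-empty and is well-ordered by $<$ with no last element, and each of its elements but the first has an immediate predecessor;
2. distinct elements $x$ of the universe have distinct sets $\{n\in \mathrm{Nat}: n\mathrel{\varepsilon}x\}$.

In any structure that satisfies $\theta_0$, $\mathrm{Nat}$ is countably infinite, and the universe has size at most $2^{\aleph_0}$.

Let $\theta_1$ add to $\theta_0$ that there is no injection from $\mathrm{Mid}$ into $\mathrm{Nat}$ and none from the universe into $\mathrm{Mid}$. Then $\theta_1$ is satisfiable iff some cardinal lies strictly between $\aleph_0$ and $2^{\aleph_0}$.

Let $\theta_2$ add to $\theta_0$ instead that every subset of $\mathrm{Nat}$ has the form $\{n\in\mathrm{Nat}:n\mathrel{\varepsilon}x\}$, that $\prec$ linearly orders the universe, and that the ternary predicate gives, for each $x$, an injection from the $\prec$-predecessors of $x$ into $\mathrm{Nat}$. The universe must then have size exactly $2^{\aleph_0}$. A set can be linearly ordered so that each element has countably many predecessors iff its size is at most $\aleph_1$. So $\theta_2$ is satisfiable iff $2^{\aleph_0}=\aleph_1$.

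All second-order quantifiers in $\theta_1$ and $\theta_2$ are universal. Apply the theorem to $\neg\theta_1$ and $\neg\theta_2$, and you get the two pairs. If ZFC is consistent, it neither proves nor refutes either mimicry claim (Gödel, 1940; Cohen, 1963).

This can't happen with probabilistic models over real-valued variables. The Borel probability measures that satisfy a diagram's Markov condition form a Borel set,¹ and marginalization is continuous. So "for every measure that fits $H$, some measure that fits $G$ has the same observed marginal" is a $\Pi^1_2$ statement. Forcing can't change the truth value of such a statement (Shoenfield, 1961), whereas it can make the continuum hypothesis true and can make it false.

*Over arbitrary ranges, mimicry and second-order validity reduce to each other.* That is, an algorithm turns any instance of either problem into an instance of the other with the same answer.

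One direction combines the theorem with Hintikka's (1955) reduction. Take any second-order sentence $\sigma$, written without function symbols or function variables. Add predicates for a non-empty base domain, for codes of relations of each arity that $\sigma$ quantifies over, and for the application of codes to base elements. Let $\theta$ say that every relation of these arities on the base domain has a code, and that $\neg\sigma$ holds when its quantifiers range over base elements and codes. The first conjunct is universal second-order and the second is first-order. The structures that occur as base domains in models of $\theta$ are, up to isomorphism, exactly those where $\sigma$ is false. Hence, $\sigma$ is valid iff $G_{\neg\theta}$ mimics $H_{\neg\theta}$.

For the other direction, write ranges and equations as relations. A second-order sentence can then say that, if the universe is infinite, every model of $H$ with ranges inside the universe has the same possibility set as some model of $G$ with ranges inside the universe. Since the mimicking model never needs ranges larger than the possibility set (§2), this sentence is valid iff $G$ mimics $H$.

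Truth in arithmetic reduces to second-order validity. Therefore, no algorithm lists all and only the true mimicry claims, and none lists all and only the false ones. In particular, no effective system of graphical rules is sound and complete for either.

*Refuting a diagram can take an inaccessible range.* The models of second-order ZFC are, up to isomorphism, the levels $V_\lambda$ with $\lambda$ strongly inaccessible (Zermelo, 1930). Apply the last reduction to the negation of the conjunction of its axioms. The resulting rival fails to mimic iff there is an inaccessible cardinal. And if there is one, the rival still mimics below the least such cardinal.

¹ For $[0,1]$-valued variables, martingale convergence shows that $\vec X$ and $\vec Y$ are independent given $\vec Z$ under $\mu$ iff $\sum_C|\mu(ABC)-\mu(AC)\mu(BC)/\mu(C)|\to0$ for all dyadic boxes $A$ for $\vec X$ and $B$ for $\vec Y$. Here $C$ runs over the non-null cells of ever finer dyadic partitions for $\vec Z$.

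## 5 Conclusion

Underdeterministic and probabilistic models obey the same Markov condition, but the resemblance doesn't extend to the comparison of hypotheses with hidden causes. Over arbitrary ranges, the underdeterministic comparison is exactly as hard as second-order logic. Even over the reals, whether one finite diagram could ever be refuted if another were true can turn on the size of the continuum.

The result has limits. It concerns one-way mimicry, and I haven't shown the same for mutual mimicry. The diagrams are large and contrived, and I don't claim that ten hidden variables are needed. The proof also relies on equations being unrestricted. If you want a general theory of underdeterministic causal inference that is free of set theory, you'll therefore have to restrict the equations, the ranges, or the diagrams.

## 6 Proofs

### 6.1 Prerequisites

Fix an infinite cardinal $\kappa$; none of the diagrams will depend on it. Call a set or a structure *small* if its size is less than $\kappa$, and call a model small if its ranges are. Finite products of small sets are small.

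I write $\vec X\vec Y$ for the union of two sets of variables, $s[\vec X]$ for the restriction of an assignment $s$, and $S[\vec X]$ for the set of restrictions of the members of $S$. A set of assignments satisfies the *dependency* $\vec U\Rightarrow\vec V$ iff any two of its members that agree on $\vec U$ agree on $\vec V$. A model satisfies a dependency iff its set of solutions does.

Equations never return the empty set. So if a set of variables contains all its ancestors, any assignment to it that satisfies its equations extends to a solution. In particular, the possible values of exogenous variables combine freely. I'll use this fact without comment. When I define an equation only for the parent values that occur in solutions, fill in the rest arbitrarily.

I'll also use a normal form due to Enderton (1970) and Walkoe (1970). From $\varphi$, you can compute a quantifier-free formula $\psi(v_1,\dots,v_r)$ with no function symbols, a division of the $v_i$ into *universal* and *existential* variables, and a set $\vec J_y$ of universal variables for each existential $y$, such that in every structure,

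$$\varphi \text{ is true} \quad\text{iff}\quad \text{each existential } y \text{ can be chosen as a function of } \vec J_y \text{ so that } \psi \text{ holds for all values of the universal variables.} \tag{3}$$

Here is the recipe. Replace each quantified relation by two functions, reading "the relation holds of $\vec t$" as $f(\vec t)=g(\vec t)$. This preserves truth values except possibly in one-element structures. There are finitely many of those up to isomorphism, and a first-order case distinction corrects for them. Now Skolemize. Give each occurrence of a function term its own fresh universal variables as inputs, and its own existential variable, depending on just these inputs, as output. Let $\psi$ say two things. First, any two occurrences of the same function symbol have equal outputs if they have equal inputs. Second, if the inputs of every occurrence equal the variables that stand for its arguments, then the Skolemized matrix holds with outputs in place of terms.

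### 6.2 From a sentence to puzzles

A *puzzle* consists of a set $\vec X$ of *given* variables and finitely many dependencies. A possibility set $S$ *solves* the puzzle iff some $S'\subseteq S$ with $S'[\vec X]=S[\vec X]$ satisfies the dependencies.

**The puzzle lemma.** *From $\varphi$, you can compute a diagram $L$ with no hidden variables, an exogenous variable $T$ of $L$, and finitely many puzzles, such that:*

*(a) if $\varphi$ is true in every small structure, then the possibility set of every small model of $L$ in which $T$ has at most two possible values solves some puzzle;*

*(b) if $\varphi$ is false in some small structure, then $L$ has a small model in which $T$ has exactly two possible values and whose possibility set solves no puzzle.*

Let $n\ge2$ be at least the arity of every predicate in $\varphi$. Add idle universal variables to (3) until $r\ge 2n$. Take new variables $u_0,\dots,u_n$. Call all the $u$'s and $v$'s *dials*, and let $\vec Y$ be the set of dials.

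Let $\Phi$ consist of $\psi$ and all atomic formulas in the dials, identities included. A *verdict* assigns a truth value to each member of $\Phi$. It is *consistent* iff some assignment to the dials in some structure yields exactly these truth values. Consistency is decidable, as you need to check only structures with no more elements than there are dials.

The exogenous variables of $L$ are the dials and the toggle $T$. For each $\chi\in\Phi$, $L$ has a lamp $R_\chi$, whose parents are $T$ and the dials that occur in $\chi$.

To specify a puzzle, I'll name some dials as given, name a set $\vec J_y$ of given dials for each other dial $y$, and declare some formulas true or false. The toggle is always given too. The puzzle's dependencies are

$$\begin{aligned}
\vec J_y&\Rightarrow y &&\text{for each dial } y \text{ that isn't given},\\
\vec Y&\Rightarrow R_\chi &&\text{for each } \chi \text{ declared false},\\
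\vec Y R_\chi&\Rightarrow T &&\text{for each } \chi \text{ declared true}.
\end{aligned}\tag{4}$$

Unless I say otherwise, $\vec J_y$ is empty. There are three kinds of puzzles.

1. For each inconsistent verdict: no dial is given, and all formulas are declared as the verdict says.
2. For each ordered pair of distinct dials $w,w'$: the dial $w'$ is given, and $w=w'$ is declared false.
3. The universal variables are given, the existential ones have the sets $\vec J_y$ from (3), and $\psi$ is declared true.

Suppose you have some way of saying which formulas are true at an assignment to the dials. Then a *strategy* for a puzzle chooses each dial $y$ that isn't given as a function of $\vec J_y$, so that the declarations come out right for all values of the given dials.

*Proof of (b).* Let $\varphi$ be false in the small structure $\mathfrak A$. Let $T$ take either value in $\{0,1\}$, and let each dial take any value in $\mathfrak A$. Let $R_\chi$ be $1$ if $T=1$ and $\chi$ is true in $\mathfrak A$ of the dials' values, and $0$ otherwise.

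Suppose $S'$ shows that the possibility set solves a puzzle. For any values of the given dials, $S'$ has a row with $T=0$ and a row with $T=1$. By the first line of (4), the other dials are functions of their sets $\vec J_y$, so these two rows agree on all dials. They differ on $R_\chi$ iff $\chi$ is true of the dials' values. So, by the second and third lines of (4), all declarations are correct in $\mathfrak A$, and you have a strategy.

But there is none. A strategy for a puzzle of the first kind would realize an inconsistent verdict. One for the second kind would pick an element that differs from every element. One for the third kind would make $\varphi$ true by (3).

*Proof of (a).* Take a small model of $L$ in which the possible values of $T$ are $t_0$ and $t_1$, which may coincide. By the values of a dial I'll mean its possible values. For each lamp and each assignment to its parents, select one value that its equation allows. Say that $\chi$ is *true at* an assignment $a$ to the dials iff the values selected for $R_\chi$ at $(t_0,a)$ and at $(t_1,a)$ differ. This depends only on the dials that occur in $\chi$.

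Any strategy, in this sense of truth, yields a solution to its puzzle. For each assignment $a$ that the strategy produces, put into $S'$ the rows consisting of $a$, either toggle value, and the selected lamp values. These rows cover all values of the given variables and satisfy (4).

So assume that no puzzle of the first two kinds has a strategy. Then:

- the verdict at every assignment is consistent;
- for distinct dials $w,w'$, every value of $w$ has a value of $w'$ with which $w=w'$ is true.

I'll find a strategy for the third puzzle.

Let $\mathcal B$ be the set of values of $u_0$. Say that a value of another dial $w$ is *linked* to $e\in\mathcal B$ iff $u_0=w$ is true at these two values. By consistency, this is the same as $w=u_0$ being true there. So every value of $w$ is linked to some member of $\mathcal B$, and for every $e\in\mathcal B$ you can choose a value $g_w(e)$ of $w$ linked to $e$.

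Interpret each $l$-ary predicate $P$, the identity sign included, on $\mathcal B$ as follows: $P$ holds of $e_1,\dots,e_l$ iff $P(u_1,\dots,u_l)$ is true at $g_{u_1}(e_1),\dots,g_{u_l}(e_l)$. I claim that if the values $a_1,\dots,a_r$ of $v_1,\dots,v_r$ are linked to $e_1,\dots,e_r$, then

$$P(v_{i_1},\dots,v_{i_l}) \text{ is true at } a_1,\dots,a_r \quad\text{iff}\quad P \text{ holds of } e_{i_1},\dots,e_{i_l}. \tag{5}$$

To see this, fix $p\le l$, and set $u_0$ to $e_{i_p}$, $u_p$ to $g_{u_p}(e_{i_p})$, and $v_{i_p}$ to $a_{i_p}$. Then $u_0=u_p$ and $u_0=v_{i_p}$ are true, and by consistency so is $u_p=v_{i_p}$. The truth of this last formula doesn't depend on $u_0$. So you can give $u_1,\dots,u_l$ and the $v$'s these values all at once, and all $l$ identities $u_p=v_{i_p}$ will be true together. By consistency, $P(u_1,\dots,u_l)$ and $P(v_{i_1},\dots,v_{i_l})$ then have the same truth value, which is (5).

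Every $r$-tuple from $\mathcal B$ is linked to some values of the $v$'s. By (5), the atomic formulas it satisfies are therefore those of a consistent verdict. The laws stating that identity is an equivalence relation respected by all predicates use at most $2n\le r$ variables, so they hold in $\mathcal B$. Take the quotient by this equivalence relation. It is a small structure, so $\varphi$ is true in it. Choose functions as in (3), and lift them to $\mathcal B$ by picking representatives.

Now for the strategy. For each value of each universal dial, fix a member of $\mathcal B$ to which it is linked. To find the value of an existential dial $y$, take the members so fixed for the values of $\vec J_y$, apply $y$'s lifted function, and then apply $g_y$. Give the $u$'s any constant values. By (5), the atomic formulas in $\psi$ get truth values that make $\psi$ true. As the verdict is consistent, $\psi$ itself is true at the assignment. ∎

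### 6.3 From puzzles to tasks

Solving a puzzle lets you discard rows, whereas a mimicking model must produce them all. Also, the puzzle lemma assumes that the toggle has at most two values. The next step removes both obstacles.

Let $S$ be a possibility set over variables $\vec Z$. A *keyed model* for $S$ has possibility set $S$ and three hidden exogenous variables $K_0,K_1,K_2$, the *keys*. The equations for $\vec Z$ use only the keys. A *task* is a finite list of dependencies $\vec U\Rightarrow\vec V$, where $\vec V\subseteq\vec Z$, and $\vec U$ may contain both members of $\vec Z$ and keys. $S$ *meets* the task iff some keyed model for $S$ satisfies its dependencies.

**The task lemma.** *From $\varphi$, you can compute a diagram $L^+$ with no hidden variables and finitely many tasks, such that $\varphi$ is true in every small structure iff the possibility set of every small model of $L^+$ meets some task.*

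Let $L^+$ consist of two disjoint copies of $L$ and four isolated variables $F_1,F_2,B_1,B_2$. A possibility set $S$ for $L^+$ is the product of possibility sets $S^1,S^2$ for the copies and the sets of possible values of the four variables. There are three kinds of tasks.

1. For $i=1,2$, the task $\varnothing\Rightarrow F_i$.
2. For the toggle $T$ of either copy, the task
$$K_0K_1\Rightarrow B_1,\qquad K_1F_1\Rightarrow B_1,\qquad K_2F_2\Rightarrow B_2,\qquad K_0T\Rightarrow B_1B_2. \tag{6}$$
3. For any puzzle on the first copy and any puzzle on the second, with given variables $\vec X^1$ and $\vec X^2$, the task
$$K_1\Rightarrow\vec X^1\vec X^2,\qquad K_0F_1\vec U\Rightarrow\vec V\ \text{ for each dependency } \vec U\Rightarrow\vec V \text{ of either puzzle.} \tag{7}$$

*Left to right.* Assume that $\varphi$ is true in every small structure, and take the possibility set $S$ of a small model of $L^+$. Any function from triples of key values onto $S$ defines a keyed model for $S$. If some $F_i$ has just one possible value, any such model satisfies $\varnothing\Rightarrow F_i$. So assume that both have at least two.

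Suppose that some toggle $T$ has at least three possible values. Let each key range over $S$. Let the *level* be $0$ if $K_1\ne K_0$, $1$ if $K_1=K_0\ne K_2$, and $2$ if all keys are equal. Output a row of $S$ in which:

- $B_i$ is $K_0[B_i]$ if the level is at least $i$, and a fixed default value otherwise;
- $F_i$ is $K_i[F_i]$ if the level is at least $i$, and some other value otherwise;
- $T$ is $K_0[T]$ at level $2$, and takes two further, distinct values, determined by $K_0$, at levels $0$ and $1$.

Such a row exists because these five variables are exogenous in $L^+$. At level $2$, take the row to be $K_0$ itself, so that every row is output.

The dependencies (6) hold. $K_0$ and $K_1$ settle whether the level is at least $1$, and thus they settle $B_1$. $K_i$ and $F_i$ settle whether the level is at least $i$. If it is, $B_i=K_i[B_i]$, and if it isn't, $B_i$ has its default value. Finally, $K_0$ and $T$ settle the level, and thus both $B_i$.

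Suppose instead that each toggle has at most two possible values. By the puzzle lemma, $S^1$ and $S^2$ each solve some puzzle. Fix subsets that show this. Let $K_0$ range over $S$, let $K_1$ range over $S[\vec X^1\vec X^2]$, and let $K_2$ be constant. If $K_1=K_0[\vec X^1\vec X^2]$, output $K_0$. Otherwise, output a row whose given variables have the values $K_1$, whose parts in the two copies come from the two fixed subsets, and in which $F_1\ne K_0[F_1]$.

Every row is output, and $K_1\Rightarrow\vec X^1\vec X^2$ holds. Take two solutions that agree on $K_0$ and $F_1$. Either both output $K_0$, or both draw on the fixed subsets. In either case, they satisfy the puzzles' dependencies. So (7) holds.

*Right to left.* Assume that $\varphi$ is false in some small structure. On both copies, use the model from part (b) of the puzzle lemma. Give each $F_i$ the possible values $0,1$ and each $B_i$ three possible values. I'll show that the resulting $S$ meets no task. This is clear for the first kind.

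Suppose a keyed model for $S$ satisfies (6). For $i=1,2$, fix a possible value $k_i^*$ of $K_i$. As $K_iF_i\Rightarrow B_i$, at most two values of $B_i$ occur with $k_i^*$. Let $b_i$ be a possible value that doesn't. Some solution has $B_1=b_1$ and $B_2=b_2$; let its keys be $k_0,k_1,k_2$.

A solution with keys $k_0,k_1,k_2^*$ has $B_1=b_1$, because $K_0K_1\Rightarrow B_1$, and it has $B_2\ne b_2$. A solution with keys $k_0,k_1^*,k_2$ has $B_1\ne b_1$. So three distinct values of $B_1B_2$ occur with $k_0$. As $T$ has only two possible values, this contradicts $K_0T\Rightarrow B_1B_2$.

Suppose a keyed model for $S$ satisfies (7). Fix a possible value $k_0$ of $K_0$. Every possible value of $K_1$ occurs with $k_0$, and $K_1$ determines the given variables. So every pair from $S^1[\vec X^1]\times S^2[\vec X^2]$ occurs with $k_0$.

The solutions with $K_0=k_0$ and $F_1=0$ satisfy the first puzzle's dependencies. Since $S^1$ doesn't solve that puzzle, these solutions omit some $x^1\in S^1[\vec X^1]$. Likewise, the solutions with $K_0=k_0$ and $F_1=1$ omit some $x^2\in S^2[\vec X^2]$. But then the pair $(x^1,x^2)$ doesn't occur with $k_0$, a contradiction. ∎

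### 6.4 Inspections

Let $H^-$ and $G^-$ be diagrams with the same observed variables. An *inspection* consists of a *view* $\vec U$, which is a set of observed or hidden variables of $G^-$, and three *targets* $\vec W_1,\vec W_2,\vec W_3$, which are sets of observed variables. Write $\vec W$ for the union of the targets.

Given finitely many inspections, extend $H^-$ and $G^-$ to $H$ and $G$ by adding four observed variables $D,A_1,A_2,A_3$ for each inspection. To $G$, also add four hidden variables $Q,\Lambda_1,\Lambda_2,\Lambda_3$, shared by all inspections. The parents of the new observed variables are in tab. 1.

Table 1. The variables added for one inspection.

| Variable | Parents in $H$ | Parents in $G$ |
|---|---|---|
| $A_i$ | $D$, $\vec W_i$ | $\vec W$, $Q$, and the two $\Lambda_j$ with $j\ne i$ |
| $D$ | none | $\vec U$, $A_1,A_2,A_3$, $\Lambda_1,\Lambda_2,\Lambda_3$ |

**The inspection lemma.**

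*(a) Let $\mathfrak M$ fit $H$. Let $\mathfrak N^-$ fit $G^-$ and have the same possibility set as the part of $\mathfrak M$ on $H^-$. If, for each inspection, $\mathfrak N^-$ satisfies $\vec U\Rightarrow\vec W_i$ for some $i$, then $\mathfrak N^-$ extends to a model of $G$ with the same possibility set as $\mathfrak M$.*

*(b) Every small model of $H^-$ extends to a small model $\mathfrak M$ of $H$ with the following property. In any model of $G$ with the same possibility set as $\mathfrak M$, any two solutions that agree on an inspection's view agree on at least one of its targets.*

*Proof of (a).* For each inspection, fix an $i$ with $\vec U\Rightarrow\vec W_i$. Let $\Delta$ be the set of possible values of its $D$ in $\mathfrak M$, and let $f_1,f_2,f_3$ be the equations of its $A_1,A_2,A_3$ there. Write $w_j$ for the value of $\vec W_j$. Say that $d\in\Delta$ *explains* a value $a$ at $w_i$ iff $a\in f_i(d,w_i)$.

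Let $Q$ range over all lists that propose, for each inspection, a value of its $A_i$. Let each $\Lambda_j$ range over all lists that propose, for each inspection, a member of its $\Delta$. For a given inspection, define $a$ and $d$ as follows.

- $a$ is $Q$'s proposal if something explains that proposal at $w_i$. Otherwise, it is a value that something explains at $w_i$, fixed in advance for each $w_i$.
- $d$ is $\Lambda_i$'s proposal if that proposal explains $a$ at $w_i$. Otherwise, it is an explanation fixed in advance for each $a$ and $w_i$.

Let $A_i$ take the value $a$, let $D$ take the value $d$, and for $j\ne i$, let $A_j$ take any value in $f_j(d,w_j)$.

These equations fit $G$. $A_i$ needs only $Q$ and $w_i$. The other $A_j$ need only $Q$, $\Lambda_i$, and $\vec W$. And $D$ needs only $A_i$, $\Lambda_i$, and $w_i$, which the view determines.

Every resulting row is a row of $\mathfrak M$, because $d$ explains $a$. Conversely, you get any row of $\mathfrak M$ by taking a solution to $\mathfrak N^-$ that matches it and letting the new hidden variables propose that row's own values.

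*Proof of (b).* For each inspection, let $D$ take any value $(z,z',b)$, where $z$ and $z'$ are possible values of $\vec W$ and $b\in\{0,1\}$. When $D=(z,z',b)$, let

$$A_i\leftarrow\begin{cases}(z,z',1-b)&\text{if } \vec W_i \text{ has the value } z'[\vec W_i],\\ (z,z',b)&\text{otherwise.}\end{cases}\tag{8}$$

The resulting model $\mathfrak M$ is small. In its rows, $\vec W$ together with any one $A_i$ determines $D$, and so determines the other two $A_j$.

Take a model of $G$ with the same possibility set, and fix an inspection. Fix possible values $w$ of $\vec W$, $q$ of $Q$, and $\lambda_1,\lambda_2,\lambda_3$ of the $\Lambda$'s. They occur together in some solution, and they fix the parents of every $A_i$. Each $A_i$ is then allowed just one value. Otherwise, you could vary it while keeping $\vec W$ and another $A_j$ fixed, which no two rows of $\mathfrak M$ do. Hence, all solutions with these values agree on $D$.

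Changing $\lambda_i$ doesn't change $A_i$, as $\Lambda_i$ isn't its parent. So it doesn't change $D$ either. This holds for each $i$, so in all solutions, the value of $D$ is a function $\delta(w,q)$ of $w$ and $q$ alone. (This step adapts the fact that pairwise common causes can't make three variables vary in perfect agreement; see Fritz, 2012, and Steudel & Ay, 2015.) In $\mathfrak M$, every triple $(z,z',b)$ occurs with $w$. So, as $q$ varies, $\delta(w,q)$ takes every such triple as a value.

Now suppose that two solutions agree on the view, but their values $z$ and $z'$ of $\vec W$ differ on all three targets. Keep their parts on $G^-$, and extend these anew. Give the $\Lambda$'s the same values in both. In the first, choose $q$ with $\delta(z,q)=(z,z',0)$. In the second, choose $q'$ with $\delta(z',q')=(z,z',1)$.

By (8), every $A_i$ equals $(z,z',0)$ in both. So the two extensions agree on all parents of $D$, and $D$'s equation allows the same values in both. The second can therefore be completed with $D=(z,z',0)$, which contradicts the choice of $q'$. ∎

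### 6.5 From tasks to diagrams

List the tasks from the task lemma as $1,\dots,k$, and let $\vec Z$ be the variables of $L^+$.

Let $H^-$ be $L^+$ together with isolated observed variables $E_1,\dots,E_{k-1}$. Let $G^-$ have the same observed variables and six hidden ones: the keys $K_0,K_1,K_2$, and $N_0,N_1,N_2$. Read the subscripts of the $N$'s modulo $3$. In $G^-$, the parents of each variable in $\vec Z$ are the three keys, and the parents of $E_j$ are $N_j$ and $N_{j+1}$.

For each dependency $\vec U\Rightarrow\vec V$ of task $j$, introduce an inspection with

$$\text{view } \vec UN_j\qquad\text{and targets } \{E_{j-1}\},\ \{E_j\},\ \vec V. \tag{9}$$

Where the list calls for $E_0$ or $E_k$, which don't exist, use $\vec V$ again instead. Let $H_\varphi$ and $G_\varphi$ be the diagrams that §6.4 builds from these inspections. Both are computable from $\varphi$. The first has no hidden variables. The second has ten: three keys, three $N$'s, three $\Lambda$'s, and $Q$.

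By the task lemma, the translation theorem follows once I show that

$$G_\varphi \text{ mimics } H_\varphi \text{ below } \kappa \quad\text{iff}\quad \text{the possibility set of every small model of } L^+ \text{ meets some task.} \tag{10}$$

*Right to left.* Take a small model $\mathfrak M$ of $H_\varphi$. Its part on $L^+$ has a possibility set $S$ that meets some task $m$. Build a model of $G^-$ as follows. On the keys and $\vec Z$, use a keyed model for $S$ that satisfies task $m$. Let each $N$ range over all lists of possible values for $E_1,\dots,E_{k-1}$. For $j<m$, let $E_j$ copy its entry from $N_j$. For $j\ge m$, let it copy its entry from $N_{j+1}$.

This model has the same possibility set as the part of $\mathfrak M$ on $H^-$. In an inspection for task $j$, the view determines $E_j$ if $j<m$, it determines $E_{j-1}$ if $j>m$, and it determines $\vec V$ if $j=m$. By part (a) of the inspection lemma, the model extends to a model of $G_\varphi$ with the same possibility set as $\mathfrak M$.

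*Left to right.* Take a small model of $L^+$ with possibility set $S$. Give each $E_j$ two possible values, and extend the result to a small model of $H_\varphi$ as in part (b) of the inspection lemma. By assumption, some model $\mathfrak N$ of $G_\varphi$ has the same possibility set. The part of $\mathfrak N$ on the keys and $\vec Z$ is a keyed model for $S$. I'll show that it satisfies some task.

Let $j$ be the least index such that $N_j\Rightarrow E_j$ fails in $\mathfrak N$, and let $j=k$ if there is no such index. I claim that the part of $\mathfrak N$ on the $N$'s and $E$'s has two solutions that agree on $N_j$ but differ on whichever of $E_{j-1}$ and $E_j$ exist.

If $j<k$, some value of $N_j$ occurs with both values of $E_j$. Use it in both solutions, and choose the values of $N_{j+1}$ and $E_j$ so that the solutions differ on $E_j$. If $j=k$, use any possible value of $N_j$. If $j>1$, then by the minimality of $j$, $N_{j-1}$ determines $E_{j-1}$, which has two possible values. As $N_{j-1}$ is neither $N_j$ nor $N_{j+1}$, you are still free to choose its values so that the solutions differ on $E_{j-1}$. This proves the claim.

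Suppose that a dependency $\vec U\Rightarrow\vec V$ of task $j$ fails in the keyed model. Then two of that model's solutions agree on $\vec U$ and differ on $\vec V$. No edge of $G^-$ joins the keys and $\vec Z$ to the $N$'s and $E$'s. So you can combine these two solutions with the two just constructed and extend the results to solutions to $\mathfrak N$. They agree on the view in (9) and differ on all three targets, which contradicts part (b) of the inspection lemma.

Hence, $S$ meets task $j$. This proves (10), and with it the translation theorem. ∎
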